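# Approximation Thresholds for the Minimization of the Pseudospectral Abscissa in Damping Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\epsilon$-pseudospectral abscissa of a passive vibrational system can be minimized globally over a few viscosities. It is determined here which global guarantees remain possible for many viscosities, each confined to an interval $[a_j,b_j]$ with $0<a_j<b_j$. For robust stabilization the threshold is $\kappa=\max_j (a_j+b_j)/(2\sqrt{a_jb_j})$. For rational data and every $\gamma>\kappa$, a convex relaxation finds in polynomial time viscosities with negative $\epsilon$-pseudospectral abscissa, provided some viscosities have negative $\gamma\epsilon$-pseudospectral abscissa. For every fixed $1\le\gamma<\kappa$ this task is NP-hard, already for networks of unit masses, springs and grounded dampers. For local minimizers the corresponding sharp threshold is $2\kappa^2-1$. Approximating the optimal *negative* value is harder. For systems of size $n$ and fixed ratios $b_j/a_j$, a factor $O(n)$ is attainable if $\epsilon$ is reduced by a constant factor. With $\epsilon$ part of the input, a factor $n^{1-\delta}$ is NP-hard for every fixed $\delta\in(0,1)$ and every such reduction.

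## 1. Introduction

We study the quadratic matrix polynomial

$$P(\lambda;\nu)=\lambda^2M+\lambda C(\nu)+K,\qquad C(\nu)=C_{\rm int}+\nu_1C_1+\dots+\nu_dC_d, \tag{1.1}$$

of a vibrational system whose dampers have viscosities $\nu_1,\dots,\nu_d$. Fix nonnegative rational weights $w=(w_m,w_c,w_k)\neq0$, and let $p(t)=(w_m^2t^4+w_c^2t^2+w_k^2)^{1/2}$. As in [14], the *$\epsilon$-pseudospectrum* and the *$\epsilon$-pseudospectral abscissa* are

$$\Lambda_\epsilon(\nu)=\{z\in\mathbb C\mid\sigma_{\min}(P(z;\nu))\le\epsilon\,p(|z|)\},\qquad \alpha_\epsilon(\nu)=\sup\{\operatorname{Re}z\mid z\in\Lambda_\epsilon(\nu)\}.$$

Thus $\alpha_0$ is the spectral abscissa, and $\alpha_\epsilon(\nu)<0$ expresses stability under all perturbations of weighted size at most $\epsilon$. The problem is to minimize $\alpha_\epsilon$ over a box $\Omega=\prod_j[a_j,b_j]$.

**Assumption 1.1.** All coefficients in (1.1) are real symmetric $n\times n$ matrices, with $M,K\succ0$ and $C_{\rm int},C_j\succeq0$. Unless stated otherwise, $0<a_j<b_j$.

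The width of the box is measured by

$$R=\max_j\sqrt{b_j/a_j},\qquad \kappa=\frac{R+R^{-1}}2=\max_j\frac{a_j+b_j}{2\sqrt{a_jb_j}}.$$

Mehrmann and Mengi [14], extending [2], minimize $\alpha_\epsilon$ globally when $d$ is small. For larger $d$ they turn to a local method. We ask how much of the global guarantee can be kept in polynomial time when $d$ is arbitrary. Polynomial time refers to the Turing model with rational input.

Given $\epsilon>0$, a factor $\gamma\ge1$ and a level $x$, consider the task

$$\text{find }\nu\in\Omega\text{ with }\alpha_\epsilon(\nu)<x,\quad\text{or correctly report that }\alpha_{\gamma\epsilon}>x\text{ on }\Omega. \tag{1.2}$$

The case $x=0$ is robust stabilization. Our results are as follows.

1. For $x\ge0$ and $\gamma>\kappa$, task (1.2) is solvable in polynomial time (Theorem 2.3). For $x=0$ and every fixed $\gamma<\kappa$ it is NP-hard (Theorem 3.2). If the intervals start at zero, it is NP-hard for every fixed $\gamma$ (Corollary 3.3).
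2. A local minimizer of $\alpha_\epsilon$ with value $x\ge0$ certifies $\alpha_{\gamma\epsilon}>x$ on $\Omega$ for all $\gamma>2\kappa^2-1$. This constant is sharp (Theorem 2.5 and Example 3.4).
3. If $\min_\Omega\alpha_{6R\epsilon}<0$, the geometric midpoint of $\Omega$ has $\alpha_\epsilon\le\min_\Omega\alpha_{6R\epsilon}/(4nR)$. With $\epsilon$ part of the input, replacing $4nR$ by $n^{1-\delta}$ is NP-hard, whatever constant replaces $6R$ (Theorems 4.1 and 4.2).

For instance, if $b_j=4a_j$, the threshold for local minimizers is $2.125$, and the threshold for polynomial-time methods is $1.25$ unless P = NP.

All our hard instances are *networks*. By this we mean that $M$ is diagonal, $K$ is strictly diagonally dominant with nonpositive off-diagonal entries, and $C_j$ is a positive multiple of $e_je_j^T$. They consist of point masses, ordinary springs and grounded dampers.

Stabilization by static output feedback is NP-hard with bounded gains [6], and this has recently been shown for unconstrained gains too [1, 4, 13]. Those results do not cover (1.1). Here $\ker C(\nu)$ is constant on $\Omega$, so nominal stability does not depend on $\nu$ at all. Local minima are frequently reported in damping optimization; see, e.g., [18, 19]. We are not aware of earlier approximation thresholds for the choice of viscosities.

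Two ideas are borrowed. The convex description in Section 2 adapts to singular values a transformation of Cherkaev and Gibiansky [7], which was extended to waves in lossy media in [15]. The lower bound in Section 3 rests on a theorem of Austrin, Guruswami and Håstad [3].

**Outline.** Section 2 derives the convex description, the algorithm and the guarantee for local minimizers. Section 3 shows that the two constants obtained there are optimal. Section 4 treats negative values of the abscissa, and Section 5 lists open questions.

## 2. Robust stabilization with many dampers

For $x\ge0$ define

$$r_x(\nu)=\inf_{\operatorname{Re}z>x}\frac{\sigma_{\min}(P(z;\nu))}{p(|z|)}.$$

If $\operatorname{Re}z>0$, then

$$\frac{P(z;\nu)}z=E+\sum_{j=1}^d\nu_jC_j+\mathrm iS, \tag{2.1}$$

where

$$E=C_{\rm int}+\operatorname{Re}(z)\,(M+|z|^{-2}K)\succ0,\qquad S=\operatorname{Im}(z)\,(M-|z|^{-2}K)$$

are real symmetric. In particular, $P(z;\nu)$ is invertible there.

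**Lemma 2.1.** Let $\nu\ge0$, $x\ge0$ and $\epsilon>0$.

1. If $\alpha_\epsilon(\nu)\le x$, then $r_x(\nu)\ge\epsilon$. If $r_x(\nu)>\epsilon$, then $\alpha_\epsilon(\nu)<x$.
2. $r_0(\nu)=\inf_{\omega>0}\sigma_{\min}(P(\mathrm i\omega;\nu))/p(\omega)$.
3. If $r_0(\nu)\ge\epsilon$ and $\epsilon w_m<\lambda_{\min}(M)$, then $\alpha_\epsilon(\nu)\le0$.

*Proof.* 1. The first claim follows from the definitions. For the second, letting $z\to+\infty$ gives $\epsilon w_m<\lambda_{\min}(M)$, so $\Lambda_\epsilon(\nu)$ is compact. By continuity, and since $K\succ0$, it misses the closed half-plane $\operatorname{Re}z\ge x$.

2\. If $P$ has an imaginary eigenvalue, both sides vanish. Otherwise $p(|z|)\|P(z;\nu)^{-1}\|$ is the norm of $(w_mz^2,w_cz,w_k)\otimes P(z;\nu)^{-1}$, which is bounded and analytic in the closed right half-plane. Apply the maximum principle and the symmetry $z\mapsto\bar z$.

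3\. If that norm attained $1/\epsilon$ in the open half-plane, it would be constant. But its limit at infinity is $w_m/\lambda_{\min}(M)<1/\epsilon$. ∎

### 2.1. A convex description

We treat each viscosity and its reciprocal as independent variables, and do the same for $\epsilon$. For $\operatorname{Re}z>0$ put $C_0=(p(|z|)/|z|)I$. For positive vectors $X,Y\in\mathbb R^{d+1}$, indexed by $0,\dots,d$, let

$$\Phi_z(X,Y)=E-X_0C_0+\sum_{j=1}^dX_jC_j+S\Big(E+\sum_{j=0}^dY_j^{-1}C_j\Big)^{-1}S,$$

$$\mathcal C_x=\{(X,Y)\mid\Phi_z(X,Y)\succeq0\text{ whenever }\operatorname{Re}z>x\}.$$

The entrywise reciprocal of $X$ is written $X^{-1}$.

**Theorem 2.2 (Convex Description).** The following hold for every $x\ge0$.

1. For positive $X=(\epsilon,\nu)$, we have $r_x(\nu)\ge\epsilon$ if and only if $(X,X^{-1})\in\mathcal C_x$.
2. $\Phi_z$ is concave in $(X,Y)$, so $\mathcal C_x$ is convex.
3. $\mathcal C_x$ is invariant under multiplication by $t\in(0,1]$, and under increasing any coordinate other than $X_0$.
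4. Suppose $(X,Y)\in\mathcal C_x$, $X_0Y_0\le1$, $\gamma\ge1$, and $X_j/\gamma\le\nu_j\le\gamma/Y_j$ for $j=1,\dots,d$. Then $r_x(\nu)\ge X_0/\gamma$.

*Proof.* 1. Write (2.1) as $A+\mathrm iS$ with $A\succ0$, and set

$$H=\begin{bmatrix}A&-S\\-S&-A\end{bmatrix},\qquad J=\begin{bmatrix}0&-I\\I&0\end{bmatrix}.$$

For real $f,g$ we have $\|H[f;g]\|=\|(A+\mathrm iS)(f+\mathrm ig)\|$. Hence $\sigma_{\min}(A+\mathrm iS)$ is the least modulus of an eigenvalue of $H$. Since $J^THJ=-H$, the spectrum of $H$ is symmetric about zero.

For $\tau>0$, it follows that $\sigma_{\min}(A+\mathrm iS)\ge\tau$ if and only if $H-\tau I$ has exactly $n$ negative eigenvalues. The lower right block of $H-\tau I$ is negative definite. By additivity of inertia, the condition is equivalent to

$$A-\tau I+S(A+\tau I)^{-1}S\succeq0.$$

For $\tau=\epsilon p(|z|)/|z|$ this matrix is $\Phi_z(X,X^{-1})$.

2\. The formula for the least-norm solution of a linear system gives, for real $y$,

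$$y^T\Big(E+\sum_{j=0}^dY_j^{-1}C_j\Big)^{-1}y=\min\Big\{\|h\|^2+\sum_{j=0}^dY_j\|h_j\|^2\ \Big|\ E^{1/2}h+\sum_{j=0}^dC_j^{1/2}h_j=y\Big\}.$$

This is a minimum of affine functions of $Y$. The other terms of $\Phi_z$ are affine.

3\. Monotonicity is clear. Moreover, $tE\preceq E\preceq t^{-1}E$ gives $\Phi_z(tX,tY)\succeq t\,\Phi_z(X,Y)$.

4\. Let $X'=(X_0/\gamma,\nu)$. The point $(X',(X')^{-1})$ arises from $(X,Y)/\gamma$ by increasing coordinates other than $X_0$. Apply parts 3 and 1. ∎

Parts 1 and 4 yield, for positive $\nu,\nu'$,

$$\gamma^{-1}\le\nu_j'/\nu_j\le\gamma\ \text{ for all }j\quad\Longrightarrow\quad r_x(\nu')\ge r_x(\nu)/\gamma. \tag{2.2}$$

In particular, $r_x$ is continuous on $\Omega$.

### 2.2. A polynomial-time algorithm

By Theorem 2.2, the only nonconvex constraints are $Y_j=1/X_j$. We replace the reciprocal by its chord $\ell_j(\mu)=(a_j+b_j-\mu_j)/(a_jb_j)$. As in the usual proof of the Kantorovich inequality,

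$$1\le\mu_j\ell_j(\mu)\le\kappa^2\qquad(\mu\in\Omega). \tag{2.3}$$

> **Algorithm 1. Convex relaxation for task (1.2)**
>
> **Input:** rational coefficients, a rational box $\Omega$, and rational $x\ge0$, $\epsilon>0$, $\gamma>\kappa$.
>
> 1. Set $\gamma'=(\gamma+\kappa^2/\gamma)/2$, $\ \tau=\epsilon(\gamma+\gamma')/2$, and $v=\prod_j\min\{b_j-a_j,\ (1-\tau/(\gamma\epsilon))a_j\}$.
> 2. **Solve the relaxation.** Run the ellipsoid method on the compact convex set
> $$\mathcal K=\{\mu\in\Omega\mid((\tau,\mu),(1/\tau,\ell(\mu)))\in\mathcal C_x\}$$
> until it finds $\mu\in\mathcal K$ or shows that $\operatorname{vol}\mathcal K<v$.
> 3. **Round.** In the first case return $\nu_j=\max\{a_j,\mu_j/\gamma'\}$. In the second, report that $\alpha_{\gamma\epsilon}>x$ on $\Omega$.

**Theorem 2.3 (Global Guarantee).** For $x\ge0$ and $\gamma>\kappa$, Algorithm 1 solves (1.2) in time polynomial in the length of its input.

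*Proof.* **Correctness.** The number $\kappa^2$ is rational, and $\kappa\le\gamma'<\gamma$. Suppose $\mu\in\mathcal K$ is found. By (2.3) and $\ell_j(\mu)\le1/a_j$, the returned point lies in $\Omega$ and satisfies $\mu_j/\gamma'\le\nu_j\le\gamma'/\ell_j(\mu)$. Part 4 of Theorem 2.2 gives $r_x(\nu)\ge\tau/\gamma'>\epsilon$. Hence $\alpha_\epsilon(\nu)<x$.

Now suppose $\alpha_{\gamma\epsilon}(\nu^*)\le x$ for some $\nu^*\in\Omega$, so that $r_x(\nu^*)\ge\gamma\epsilon$. By (2.2), $r_x\ge\tau$ at every point of $\Omega$ whose coordinates are within a factor $\gamma\epsilon/\tau>1$ of those of $\nu^*$. These points lie in $\mathcal K$, by (2.3) and parts 1 and 3 of Theorem 2.2. They fill a volume of at least $v$. Thus a report in step 3 is always correct.

**Computational cost.** Given a polynomial-time separation oracle, the central-cut ellipsoid method completes step 2 in time polynomial in the input length and $\log(1/v)$ [10, Theorem 3.2.1]. It remains to supply the oracle at a rational $\mu\in\Omega$.

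Replace $C_0$ in $\Phi_z$ by $sI$, where $s>0$ is a new variable. Let $\Phi_{z,s}(\mu)$ be the resulting matrix at the point appearing in the definition of $\mathcal K$. It is continuous and decreasing in $s$. Therefore $\mu\notin\mathcal K$ exactly when the conditions

$$\operatorname{Re}z>x,\qquad s>0,\qquad s^2|z|^2<p(|z|)^2,\qquad\Phi_{z,s}(\mu)\not\succeq0 \tag{2.4}$$

have a solution. The last condition says that some elementary symmetric function of the eigenvalues is negative.

After clearing positive denominators, (2.4) describes a union of $n$ sets defined by strict polynomial inequalities in three real variables. These polynomials have polynomial degree and can be computed in polynomial time. For a fixed number of variables, one can decide emptiness of such a set, and otherwise find a rational point in it, in polynomial time [5, Chapters 11 and 13].

At such a point, symmetric elimination gives a rational $f$ with $f^T\Phi_{z,s}(\mu)f<0$. The function $f^T\Phi_{z,s}(\cdot)f$ is concave on $\Omega$ and nonnegative on $\mathcal K$. Its gradient at $\mu$ is rational and separates $\mu$ from $\mathcal K$. If the gradient vanishes, $\mathcal K$ is empty. ∎

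**Remark 2.4.** The examples in [14] use intervals $[0,b_j]$ and $C_{\rm int}\succ0$. In that case choose $t_j>0$ with $\sum_jt_jC_j\preceq C_{\rm int}$, and move this sum into the external damping. Theorem 2.3 then applies with the intervals $[t_j,b_j+t_j]$.

### 2.3. Local minimizers

**Theorem 2.5 (Local Guarantee).** Let $\widetilde\nu$ be a local minimizer of $\alpha_\epsilon$ on $\Omega$, where $\epsilon>0$ and $x=\alpha_\epsilon(\widetilde\nu)\in[0,\infty)$. Then $\alpha_{\gamma\epsilon}>x$ on $\Omega$ for every $\gamma>2\kappa^2-1$.

*Proof.* Put $\chi=2\kappa^2-1=(R^2+R^{-2})/2$. By monotonicity in $\gamma$, we may assume $\chi<\gamma\le R^2$. Suppose $\alpha_{\gamma\epsilon}(\nu^*)\le x$ for some $\nu^*\in\Omega$.

Let $U=(\epsilon,\widetilde\nu)$ and $V=(\gamma\epsilon,\nu^*)$. For $0<t<1$ set

$$X=(1-t)U+\frac t\chi V,\qquad Y=(1-t)U^{-1}+\frac t\chi V^{-1}.$$

Parts 1–3 of Theorem 2.2 give $(X,Y)\in\mathcal C_x$. All ratios $U_j/V_j$ lie in $[R^{-2},R^2]$, so for $j=0,\dots,d$,

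$$X_jY_j=(1-t)^2+\frac{t(1-t)}\chi\Big(\frac{U_j}{V_j}+\frac{V_j}{U_j}\Big)+\frac{t^2}{\chi^2}\le1.$$

For $j\ge1$, the number $\nu_j(t)=\sqrt{X_j/Y_j}$ lies between $\widetilde\nu_j$ and $\nu_j^*$, and $X_j\le\nu_j(t)\le1/Y_j$. Part 4 of Theorem 2.2 gives $r_x(\nu(t))\ge X_0>\epsilon$, so $\alpha_\epsilon(\nu(t))<x$. Since $\nu(t)\to\widetilde\nu$ as $t\to0$, this contradicts local minimality. ∎

## 3. Lower bounds for robust stabilization

A damper that is too stiff locks its mass and then dissipates little energy; see, e.g., [12]. We use this familiar effect to build modes whose damping is proportional to a sum of reciprocal viscosities. Other modes will have damping nearly proportional to a sum of viscosities. Throughout this section $0<a<b$ are fixed rationals, and $R=\sqrt{b/a}$.

### 3.1. Weakly coupled networks

Let $\omega_1=1,\omega_2,\dots,\omega_s$ be distinct positive frequencies. For each $k$, let $B_k$ be a nonnegative matrix with $d$ rows. Its columns are required to be nonzero, to have pairwise disjoint supports, and to have norm at most $\beta$. With $B=[B_1\ \cdots\ B_s]$ and a small $\eta>0$, take

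$$M=I,\qquad K=\begin{bmatrix}I_d&-\eta B\\-\eta B^T&\operatorname{diag}(\omega_1^2I,\dots,\omega_s^2I)\end{bmatrix},\qquad C_j=e_je_j^T,\qquad\|C_{\rm int}\|\le\eta^3. \tag{3.1}$$

To a column $g$ of $B_k$ we associate the function

$$\phi_{k,g}(\nu)=\frac1{p(\omega_k)}\sum_{j:\,g_j\ne0}\frac{g_j^2\,\omega_k\nu_j}{(1-\omega_k^2)^2+\omega_k^2\nu_j^2}.$$

**Lemma 3.1 (Weak Coupling).** There are $c,\eta_0>0$, depending only on $a,b,\beta,w$ and the frequencies, such that the following hold for $\eta\le\eta_0$.

1. Let $g$ be a column of $B_k$ and $\nu\in[0,b]^d$. If $k=1$, assume $\nu_j\ge a$ on the support of $g$. Then $r_0(\nu)\le\eta^2\phi_{k,g}(\nu)+c\eta^3$.
2. For $\nu\in[a,b]^d$, we have $r_0(\nu)\ge\eta^2\min_{k,g}\phi_{k,g}(\nu)-c\eta^3$.

*Proof.* We use part 2 of Lemma 2.1. All estimates are in the 2-norm. They are independent of the size of the network, because $\|B_k\|\le\beta$. On bounded frequency intervals $C_{\rm int}$ changes singular values by $O(\eta^3)$, so we omit it there. Let $D(\omega)=\operatorname{diag}(1-\omega^2+\mathrm i\omega\nu_j)$.

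1\. Let $u$ be the vector with the same support as $g$ that solves $D(\omega_k)u=g$. The hypotheses give $u=O(1)$. Put $h=g^Tu$, so that $\operatorname{Im}h=-p(\omega_k)\phi_{k,g}(\nu)$. Define $\omega>0$ by $\omega^2=\omega_k^2-\eta^2\operatorname{Re}h$.

Let $y_k$ be the coordinate vector with $B_ky_k=g$, and set

$$y_l=\frac{\eta^2B_l^Tu}{\omega_l^2-\omega_k^2}\quad(l\ne k),\qquad v=[\eta u;\,y_1;\dots;y_s].$$

Disjointness of the supports gives $B_k^Tu=hy_k$. Hence the block of $P(\mathrm i\omega;\nu)v$ belonging to $y_k$ equals $-\mathrm i\eta^2(\operatorname{Im}h)y_k$. The top block is $O(\eta^3)$, and all others are $O(\eta^4)$. The claim follows from $\|v\|\ge1$ and $\omega=\omega_k+O(\eta^2)$.

2\. Now all $\phi_{k,g}$ are $O(1)$, and $\|D(\omega)^{-1}\|=O(1/(1+\omega^2))$. Fix disjoint compact intervals $I_k\subset(0,\infty)$ centered at the $\omega_k$.

Outside these intervals, the uncoupled diagonal matrix has smallest singular value at least a constant times $1+\omega^2$. The coupling and the internal damping have norm $O(\eta+\omega\eta^3)$. So $\sigma_{\min}(P(\mathrm i\omega;\nu))/p(\omega)$ exceeds a positive constant there.

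For $\omega\in I_k$, eliminate all masses except those indexed by the columns of $B_k$. The eliminated block $A$ differs by $O(\eta)$ from a diagonal matrix with bounded inverse. After a permutation,

$$P(\mathrm i\omega;\nu)=L\operatorname{diag}(A,T)L^T,\qquad L=I+O(\eta),$$

$$T=(\omega_k^2-\omega^2)I-\eta^2B_k^TD(\omega)^{-1}B_k+O(\eta^3).$$

It therefore suffices to show that $\sigma_{\min}(T)\ge\eta^2p(\omega)\min_g\phi_{k,g}(\nu)-O(\eta^3)$.

If $|\omega-\omega_k|$ exceeds a sufficiently large constant times $\eta^2$, the first term of $T$ ensures this. Otherwise we may replace $\omega$ by $\omega_k$ in $D$ and $p$, with error $O(\eta^4)$. The matrix $B_k^TD(\omega_k)^{-1}B_k$ is diagonal, and its diagonal entries have imaginary parts $-p(\omega_k)\phi_{k,g}(\nu)$. This gives the bound. ∎

**Realizable functions.** At the frequency $\omega_1=1$ we have $\phi_{1,g}=p(1)^{-1}\sum_jg_j^2/\nu_j$. For $k\ge2$,

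$$\phi_{k,g}=\frac{\omega_k}{p(\omega_k)(\omega_k^2-1)^2}\sum_j\frac{g_j^2\nu_j}{1+\delta_j},\qquad0\le\delta_j\le\frac{\omega_k^2b^2}{(\omega_k^2-1)^2}.$$

Fix $\delta>0$ and take $\omega_2,\dots,\omega_s$ to be sufficiently large integers. Then any function $\sum_{j\in G}c_j/\nu_j$ (for $k=1$) or $\sum_{j\in G}c_j\nu_j$ (for $k\ge2$) with $c_j>0$ is matched by some $\phi_{k,g}$ with relative error at most $\delta$. Each $g_j$ can be chosen rational, depending only on $c_j,\omega_k,w$ and $\delta$.

### 3.2. Hardness below the threshold

We use the following result [3, Theorem 1.1]. For each fixed integer $q\ge1$, consider formulas in conjunctive normal form with $2q+1$ literals per clause. It is NP-hard to distinguish those having an assignment that makes at least $q$ literals true in every clause from those that are unsatisfiable.

**Theorem 3.2 (Optimality of $\kappa$).** Fix $1\le\gamma<\kappa=(a+b)/(2\sqrt{ab})$. There is a rational $\epsilon>0$ for which it is NP-hard to distinguish networks satisfying

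- **(Y)** $\alpha_{\gamma\epsilon}(\nu)<0$ for some $\nu\in[a,b]^d$,

from networks satisfying

- **(N)** $\alpha_\epsilon(\nu)>0$ for all $\nu\in[0,b]^d$.

This holds with $M=I$, $C_j=e_je_j^T$, the entries of $K$ in a fixed finite set, and a bounded number of springs at each mass. It holds with $C_{\rm int}=2\xi K^{1/2}$ for every sufficiently small fixed $\xi\ge0$.

*Proof.* Choose $q$ and a rational $\delta>0$ such that

$$\kappa_q:=\frac{qR+(q+1)R^{-1}}{2q+1}>\gamma,\qquad(1-2\delta)\kappa_q>(1+3\delta)\gamma.$$

**Construction.** Take a formula with $2q+1$ literals per clause. For each occurrence $o$ of a variable, introduce two dampers, labeled $x_o$ and $\bar x_o$. Let $o'$ be the next occurrence of the same variable in a cyclic order. Form three families of sets of dampers:

- $\mathcal G_1$ consists of the pairs $\{x_o,\bar x_o\}$.
- $\mathcal G_2$ consists of the pairs $\{\bar x_o,x_{o'}\}$.
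- $\mathcal G_3$ has one set per clause. For each occurrence $o$ in the clause, this set contains $x_o$ if the literal is positive and $\bar x_o$ if it is negated.

Within each family the sets are disjoint. With $t_j=\nu_j/\sqrt{ab}$, put

$$\psi_{1,G}=\frac1{|G|}\sum_{j\in G}\frac1{t_j}\quad(G\in\mathcal G_1),\qquad\psi_{k,G}=\frac1{|G|}\sum_{j\in G}t_j\quad(G\in\mathcal G_k,\ k=2,3).$$

Realize these functions with relative error at most $\delta$ by the columns of $B_1,B_2,B_3$. The three frequencies and the nonzero entries of the $B_k$ do not depend on the formula.

Fix a rational $\eta\le\eta_0$ such that $c\eta\le\delta$ and $K$ in (3.1) is strictly diagonally dominant. This choice is also independent of the formula. Set $\epsilon=(1+3\delta)\eta^2$. Since $\|K\|$ is bounded, $\|2\xi K^{1/2}\|\le\eta^3$ for small fixed $\xi$.

**The satisfiable case.** Suppose an assignment makes at least $q$ literals true in every clause. Give viscosity $b$ to the dampers with true labels and $a$ to the others. Every pair in $\mathcal G_1$ and $\mathcal G_2$ has $\psi=\kappa$, and every clause has $\psi\ge\kappa_q$. By Lemma 3.1,

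$$r_0(\nu)\ge\eta^2\big((1-\delta)\kappa_q-\delta\big)\ge\eta^2(1-2\delta)\kappa_q>\gamma\epsilon.$$

Thus (Y) holds.

**The unsatisfiable case.** Let $\nu\in[0,b]^d$, and call damper $j$ *high* if $t_j>1$. We claim that some pair in $\mathcal G_1$ consists of two high dampers, or some set in $\mathcal G_2$ or $\mathcal G_3$ contains none.

Suppose otherwise. If $x_o$ is high, then $\bar x_o$ is not, so $x_{o'}$ is high. Hence, for each variable, either all its dampers $x_o$ are high or none is. Make the variable true in the first case and false in the second. Every high damper then has a true label. Each clause contains a high damper, so the formula is satisfied, a contradiction.

The set supplied by the claim has $\psi\le1$ and meets the hypothesis of part 1 of Lemma 3.1. Therefore $r_0(\nu)\le(1+2\delta)\eta^2<\epsilon$, and (N) holds. ∎

Any algorithm for (1.2) with $x=0$ distinguishes (Y) from (N). So, unless P = NP, the constant $\kappa$ in Theorem 2.3 cannot be lowered. Multiplying all coefficients by a constant transfers the hardness to any prescribed rational $\epsilon>0$.

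**Corollary 3.3.** For boxes $[0,b]^d$, task (1.2) with $x=0$ is NP-hard for every fixed $\gamma\ge1$.

*Proof.* Apply Theorem 3.2 with $a$ so small that $(a+b)/(2\sqrt{ab})>\gamma$. ∎

### 3.3. Sharpness of the local guarantee

**Example 3.4.** Let $1\le\gamma<2\kappa^2-1$. We construct a network with four masses and two dampers such that $\alpha_\epsilon$ has a local minimum on $[a,b]^2$ with value zero, although $\alpha_{\gamma\epsilon}(b,a)<0$.

Choose $\theta\in(0,1/2)$ with $\theta R^2+(1-\theta)R^{-2}>\gamma$. Let

$$\psi_1=(1-\theta)\frac a{\nu_1}+\theta\frac b{\nu_2},\qquad\psi_2=\theta\frac{\nu_1}a+(1-\theta)\frac{\nu_2}b,\qquad\psi=\min\{\psi_1,\psi_2\}.$$

Then $\psi(a,b)=1$ and $\psi(b,a)>\gamma$. In the coordinates $\nu=(ae^{s_1},be^{-s_2})$,

$$\psi\le\frac{\psi_1+\psi_2}2=\frac12\sum_{i=1}^2\big(\theta e^{s_i}+(1-\theta)e^{-s_i}\big).$$

Each summand is strictly decreasing near zero. So on a small square $\mathcal U=\{0\le s_1,s_2\le s_0\}$, the function $\psi$ attains its maximum only at $(a,b)$.

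Realize $\psi_1$ and $\psi_2$ by one column each in (3.1). By Lemma 3.1, $r_0/\eta^2$ can be made arbitrarily close to $\psi$, uniformly on $[a,b]^2$. A maximizer $\widetilde\nu$ of $r_0$ on $\mathcal U$ then has $s_1,s_2<s_0$. Moreover, $\epsilon:=r_0(\widetilde\nu)$ satisfies $r_0(b,a)>\gamma\epsilon$, so $\alpha_{\gamma\epsilon}(b,a)<0$.

For $\nu\in\mathcal U$ we have $r_0(\nu)\le\epsilon$. By the proof of Lemma 3.1, the infimum over the imaginary axis is attained in one of the intervals $I_k$. Hence $\alpha_\epsilon\ge0$ on $\mathcal U$. Part 3 of Lemma 2.1 gives $\alpha_\epsilon(\widetilde\nu)=0$, so $\widetilde\nu$ is the required local minimizer.

## 4. Minimization in the left half-plane

Once robust stability is achieved, one wants the robust decay rate $-\alpha_\epsilon$ to be large. For $\operatorname{Re}z<0$ the matrix $E$ in (2.1) may be indefinite, and the proof of Theorem 2.2 fails. We show that a loss growing almost linearly with $n$ is then unavoidable, unless P = NP.

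### 4.1. The geometric midpoint

The next proof uses the standard device of cancelling the poles of a scattering matrix by a Blaschke product.

**Theorem 4.1 (Midpoint Guarantee).** Let $\nu_j^\circ=\sqrt{a_jb_j}$ and $\epsilon\ge0$. If $\nu\in\Omega$ and $\alpha_{6R\epsilon}(\nu)<0$, then

$$\alpha_\epsilon(\nu^\circ)\le\frac{\alpha_{6R\epsilon}(\nu)}{4nR}.$$

*Proof.* Put $\rho=-\alpha_{6R\epsilon}(\nu)$, and let

$$F(z)=P(z;\nu)^{-1},\qquad G=C(\nu)^{1/2},\qquad\Theta(z)=I-2zGF(z)G.$$

On the imaginary axis, $F^*-F=2zF^*G^2F$. Consequently $\Theta$ is unitary there, and $|z|\,\|GF\|^2\le\|F\|$.

Let $\lambda_1,\dots,\lambda_{2n}$ be the eigenvalues of $P(\cdot\,;\nu)$, and put $\mathcal B(z)=\prod_i(z-\lambda_i)/(z+\bar\lambda_i)$. Each of

$$|\mathcal B|\,\|\Theta\|,\qquad6R\epsilon\,p(|z|)\,|\mathcal B|\,\|F\|,\qquad6R\epsilon\,p(|z|)\,|z|\,|\mathcal B|^2\|GF\|^2 \tag{4.1}$$

is the norm of a bounded analytic function on the closed left half-plane, as one sees by forming Kronecker products. Each is at most one on the imaginary axis, hence on the whole half-plane.

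Let $x=\rho/(4nR)$ and $-x\le\operatorname{Re}z\le0$. From $\operatorname{Re}\lambda_i\le-\rho$ and the convexity of $\operatorname{artanh}$ on $[0,1)$,

$$|\mathcal B(z)|^{-1}\le\Big(\frac{\rho+x}{\rho-x}\Big)^{2n}\le\frac{\rho+2nx}{\rho-2nx}=\frac{2R+1}{2R-1}=:\beta\le3.$$

Since $R^{-1}C(\nu)\preceq C(\nu^\circ)\preceq RC(\nu)$, we can write $C(\nu^\circ)=GWG$ with $R^{-1}I\preceq W\preceq RI$. The matrix $V=(I-W)(I+W)^{-1}$ has norm at most $k=(R-1)/(R+1)$, and $k\beta<1$. By the Woodbury formula, $P(z;\nu^\circ)$ is invertible and

$$P(z;\nu^\circ)^{-1}=F+2z\,FG\,V(I+\Theta V)^{-1}GF.$$

Transposition gives $\|FG\|=\|GF\|$. The bounds on (4.1) now yield

$$\epsilon\,p(|z|)\,\|P(z;\nu^\circ)^{-1}\|\le\frac1{6R}\Big(\beta+\frac{2k\beta^2}{1-k\beta}\Big)=\frac\beta{6R}\Big(2R-\frac1R\Big)<1.$$

So $\Lambda_\epsilon(\nu^\circ)$ misses the strip $-x\le\operatorname{Re}z\le0$. It also misses the open right half-plane, by (2.2) if $\epsilon>0$ and by (2.1) if $\epsilon=0$. ∎

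### 4.2. An almost matching lower bound

We attach the dampers to one end of a chain. The chain decays quickly when its load has exactly the right impedance, and slowly even under a very small mismatch. For chains with one damper and a prescribed spectrum, see [20].

**Theorem 4.2 (Hardness of the Decay Rate).** Fix rationals $0<a<b$, and fix $\gamma\ge1$ and $0<\delta<1$. Given a network with $C_{\rm int}=0$ and rational numbers $\epsilon,\rho>0$, it is NP-hard to distinguish between

- **(Y)** $\alpha_{\gamma\epsilon}(\nu)\le-n^{1-\delta}\rho$ for some $\nu\in[a,b]^d$, and
- **(N)** $\alpha_0(\nu)>-\rho$, and hence $\alpha_\epsilon(\nu)>-\rho$, for all $\nu\in[a,b]^d$.

*Proof.* We reduce from PARTITION [9]: given positive integers $c_1,\dots,c_d$ with sum $N$, decide whether some subset sums to $N/2$. Put

$$\theta_j=c_j/N,\qquad L=d+\lceil\log_2N\rceil,\qquad m=L^{\lceil2/\delta\rceil},\qquad\eta=2^{-m^2},\qquad\epsilon=2^{-m^4}.$$

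All constants below depend only on $a,b,\gamma,\delta,w$. We may assume that $L$ exceeds any such constant.

**Construction.** Let $T=\operatorname{tridiag}(1,0,1)$ be of order $m$, and let $D=\operatorname{diag}(\mu_1,\dots,\mu_m)$, where

$$\mu_1=\frac1m,\qquad\mu_l\mu_{l+1}=\frac{4l^2-1}{m^2-l^2}\quad(1\le l<m).$$

Then $|\log\mu_l|=O(m\log m)$. The classical continued fraction for $\tan(m\arctan(1/u))$ [16, §4.25] gives

$$e_1^T(uD-T)^{-1}e_1=\cfrac m{u-\cfrac{m^2-1}{3u-\cfrac{m^2-4}{5u-\cdots}}}=-\mathrm i\,\frac{(u+\mathrm i)^m-(u-\mathrm i)^m}{(u+\mathrm i)^m+(u-\mathrm i)^m}. \tag{4.2}$$

The last fraction is in lowest terms, so its denominator is a constant multiple of $\det(uD-T)$.

Let $f(t)=1/(1+\mathrm it)$, and define rationals $s,h\in(0,1)$ by $s-\mathrm ih=(f(a)+f(b))/2$. Take $n=d+m$, $\ C_j=\theta_je_je_j^T$, and

$$M=\begin{bmatrix}\operatorname{diag}(\theta)&0\\0&D\end{bmatrix},\qquad K=\begin{bmatrix}2\operatorname{diag}(\theta)&-\eta\,\theta e_1^T\\-\eta\,e_1\theta^T&D+\eta^2(s\,e_1e_1^T-hT)\end{bmatrix}.$$

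For large $L$ this is a network, and it can be written down in polynomial time.

**The characteristic equation.** There is $c_0>0$ such that $|z^2+tz+2|\ge c_0$ whenever $\operatorname{Re}z\ge-c_0$ and $t\in[a,b]$. In that half-plane define

$$u=\frac{z^2+1}{h\eta^2},\qquad\zeta(z)=\frac{\mathrm i}h\Big(\sum_{j=1}^d\frac{\theta_j}{z^2+\nu_jz+2}-s\Big).$$

Uniformly in $\nu$, the function $\zeta$ is bounded there and Lipschitz near $\mathrm i$. Eliminating the first $d$ masses from $P(z;\nu)$ leaves $h\eta^2(uD-T+\mathrm i\zeta e_1e_1^T)$. By (4.2), such a $z$ is an eigenvalue if and only if

$$(\zeta+1)(u+\mathrm i)^m=(\zeta-1)(u-\mathrm i)^m. \tag{4.3}$$

**A partition exists.** Put $\nu_j=b$ on one part and $\nu_j=a$ on the other. Then $\zeta(\mathrm i)=1$. Let $z$ be an eigenvalue with $\operatorname{Re}z\ge-c_0$ and $\operatorname{Im}z\ge0$.

If $|u|\ge2m$, equation (4.3) gives

$$2=(\zeta-1)\Big[\Big(\frac{u-\mathrm i}{u+\mathrm i}\Big)^m-1\Big]=O(m/|u|).$$

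So $u=O(m)$ in every case. It follows that $z=\mathrm i+O(m\eta^2)$ and $\zeta(z)=1+O(m\eta^2)$.

Now (4.3) yields $|u+\mathrm i|\le|u-\mathrm i|/3$, whence $\operatorname{Im}u\le-1/2$. Since $2\operatorname{Re}z\operatorname{Im}z=h\eta^2\operatorname{Im}u$ and $0<\operatorname{Im}z\le2$, we obtain $\operatorname{Re}z\le-h\eta^2/8$. By conjugation, $\alpha_0(\nu)\le-h\eta^2/8$.

All eigenvalues $\lambda_i$ are $O(1)$, because $M^{-1}C(\nu)$ and $M^{-1}K$ have bounded absolute row sums. For $\operatorname{Re}z\ge-h\eta^2/16$, each $|z-\lambda_i|$ is therefore at least a constant times $\eta^2(1+|z|)$. Hence

$$\sigma_{\min}(P(z;\nu))\ge\frac{\det M\,\prod_i|z-\lambda_i|}{\|P(z;\nu)\|^{n-1}}\ge2^{-O(m^3)}(1+|z|)^2>\gamma\epsilon\,p(|z|).$$

This shows that

$$\alpha_{\gamma\epsilon}(\nu)\le-h\eta^2/16. \tag{4.4}$$

**No partition exists.** Let $\nu\in[a,b]^d$ and $t_j=(\nu_j-a)/(b-a)$. A direct calculation gives

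$$\frac{f(\nu_j)-f(a)}{f(b)-f(a)}=t_j+t_j(1-t_j)\frac{(b-a)(\nu_j+\mathrm i)}{1+\nu_j^2}.$$

Therefore $\zeta(\mathrm i)-1=(\mathrm i/h)(f(b)-f(a))\Delta$, where

$$\Delta=\sum_j\theta_jt_j-\frac12+\sum_j\theta_jt_j(1-t_j)\frac{(b-a)(\nu_j+\mathrm i)}{1+\nu_j^2}.$$

Taking imaginary parts gives $\sum_j\theta_jt_j(1-t_j)=O(|\Delta|)$. Round $t_j$ to a nearest $\widehat t_j\in\{0,1\}$, so that $|t_j-\widehat t_j|\le2t_j(1-t_j)$. Since no partition exists,

$$\frac1{2N}\le\Big|\sum_j\theta_j\widehat t_j-\frac12\Big|=O(|\Delta|).$$

Also $\operatorname{Re}\zeta(\mathrm i)>0$. Thus, at $z=\mathrm i$, the modulus of $\varphi=(-1)^m(\zeta-1)/(\zeta+1)$ lies between a constant times $1/N$ and $1$.

Regard $\varphi$ as a function of $u$ on the unit disk, through $z=\mathrm i\sqrt{1-h\eta^2u}$. It varies by $O(\eta^2)$ there, which is much less than $1/N$. So it has an analytic logarithm $\ell(u)$ with $|\ell(u)|\le AL$, for an integer constant $A$.

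The map $u\mapsto\tan(\mathrm i\ell(u)/(2m))$ sends the disk $|u|\le AL/m$ into itself, so it has a fixed point by Brouwer's theorem. At that point $(u+\mathrm i)/(u-\mathrm i)=-e^{\ell(u)/m}$, and (4.3) holds. The corresponding eigenvalue satisfies $|z-\mathrm i|\le h\eta^2|u|$. Hence

$$\alpha_0(\nu)\ge-Ah\eta^2L/m. \tag{4.5}$$

Set $\rho=2Ah\eta^2L/m$. Then (4.5) gives (N). For large $L$,

$$\frac{h\eta^2/16}{\rho}=\frac m{32AL}\ge\frac{m^{1-\delta/2}}{32A}\ge(2m)^{1-\delta}\ge n^{1-\delta},$$

so (4.4) gives (Y). ∎

For rational $\nu$, the inequality $\alpha_0(\nu)\le-\rho$ can be tested in polynomial time. Hence, unless P = NP, no polynomial-time algorithm finds $\nu$ with

$$\alpha_\epsilon(\nu)\le n^{-(1-\delta)}\min_\Omega\alpha_{\gamma\epsilon}$$

whenever the minimum is negative. This is so for every fixed ratio $b/a>1$, however close to one. Both theorems of this section also apply to the spectral abscissa, the classical damping criterion of [8, 17]; see also [11].

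## 5. Concluding remarks

Unless P = NP, the global minimization carried out in [14] for a few viscosities has no polynomial-time extension to arbitrarily many, even for passive networks. At nonnegative levels a global guarantee survives, and the threshold for the loss in $\epsilon$ is exactly $\kappa$. For negative values and fixed $R$, the attainable factor lies between $n^{1-\delta}$ and $O(n)$, when a constant loss in $\epsilon$ is allowed.

Several questions remain. The endpoint $\gamma=\kappa$ is not settled. In Theorem 3.2 the internal damping is fixed but small in terms of $a,b,\gamma,w$, so the threshold at a prescribed value such as $\xi=0.005$ may be lower. Our hard networks are not single chains, and Theorem 4.2 uses exponentially small data. Finally, Algorithm 1 is a complexity result, and we have not implemented it. A practical version might obtain its cuts from the criss-cross and subspace methods of [14].
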